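# The Sample Complexity of Learning ReLU Dynamical Systems Has an Exponent Quadratic in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of learning $A^*$ from one trajectory of $X_{t+1}=\mathsf{ReLU}(A^*X_t)+\eta_t$ in $\mathbb R^d$, where the noise is standard Gaussian and $\|A^*\|\le 1-1/\tau$. For expansive links, Jain, Kowshik, Nagaraj and Netrapalli obtain squared error $\tilde O(1/T)$ uniformly in $\tau$. For ReLU, they show that the constant in such a bound must be exponential in $d$. We show that the rate itself fails for ReLU, and we determine what replaces it. In every fixed dimension $d\ge2$, the length of a stationary trajectory that is necessary and sufficient for Frobenius error $\epsilon$ is, up to logarithmic factors,
$$\epsilon^{-2}\prod_{k=1}^{d-1}\min(\epsilon^{-k},\sqrt\tau)\;+\;\tau\prod_{k=1}^{d-3}\min(\epsilon^{-k},\sqrt\tau).$$
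The exponent of $1/\epsilon$ therefore reaches $2+\binom d2$. For marginally stable systems started at zero, no estimator has squared error better than $T^{-4/(d^2-d+4)}$, up to logarithmic factors. We also prove that these systems can still be learned at a polynomial rate.

## 1 Introduction

A standard model of a non-linear dynamical system is
$$X_{t+1}=\phi(A^*X_t)+\eta_t, \tag{1}$$
where $X_t\in\mathbb R^d$, the link $\phi$ acts coordinatewise, and the $\eta_t$ are i.i.d. System identification asks for an estimate of $A^*$ from $X_0,\dots,X_T$. When $\|A^*\|\le\rho$, the quantity $\tau=1/(1-\rho)$ is the usual proxy for the mixing time.

For linear systems, slow mixing is no obstacle: the squared error is $\tilde O(1/T)$ even when $\rho=1$ [3, 4]. Jain, Kowshik, Nagaraj and Netrapalli [1] extended this to every Lipschitz link whose slope is bounded below by a positive constant. They justified that assumption with a lower bound of order $\min(1,e^{cd}/T)$ for ReLU at $\rho=1/2$. In the other direction, Foster, Rakhlin and Sarkar [2] proved an upper bound of $e^{O(d\tau)}/T$ for ReLU, up to logarithms. They left open whether the exponential dependence on their stability parameter is necessary.

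These bounds leave a wide gap, even in dimension three. The lower bound allows an error of $O(1/T)$ uniformly in $\tau$. The upper bound allows that no estimator is uniformly consistent when $\rho=1$. We show that neither is the case, and we find the joint dependence on $T$ and $\tau$.

**Our Contributions.** The dimension $d\ge2$ is fixed throughout.

1. We construct systems whose coordinates evolve on up to $d-1$ separate scales and in which one neuron is very rarely active. They give a sample complexity lower bound whose exponent of $1/\epsilon$ reaches $2+\binom d2$ (Theorem 1).
2. We prove a matching upper bound for least squares over a net (Theorem 2). For stationary trajectories, the two bounds agree up to logarithms for all $\epsilon$ and $\tau$. For trajectories started at zero, they agree after an explicit polynomial burn-in.
3. We show that the minimax rate at $\rho=1$ lies between two powers of $T$, with exponent at most $4/(d^2-d+4)$. We also show that no two-point argument based on Kullback–Leibler divergence can improve this lower bound (Theorem 3).

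**Related Works.** The closest results are [1, Theorem 4] and [2, Theorem 3]; see Table 1. We take from [1] the use of two hypotheses and of a last row that reads the other coordinates with negative weights. In [1], those coordinates are independent and mix in constant time. Here they interact across scales, and this produces the quadratic exponent. Our constants depend on $d$, so our lower bound complements the exponential bound of [1] and does not imply it.

Sattar and Oymak [5] and Ziemann and Tu [6] obtain parameter recovery in (1) for expansive links. Shekhtman et al. [7] treat a non-expansive sinusoidal link, given many independent trajectories. Wang and Tyagi [8] bound the prediction error of switched non-linear systems under a drift condition. Small prediction error does not identify the weights of a neuron that is almost never active.

Our upper bound borrows three classical ideas. Following a Gaussian-weighted integral as its width shrinks is the principle of parabolic monotonicity formulas [9]. The centres and shapes of our Gaussian weights are modelled on the central path and Dikin ellipsoids of interior point methods [10], and use the Chen–Harker–Kanzow–Smale smoothing of ReLU [11]. The passage from pairwise tests to estimation follows Le Cam [12].

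| Result | Link | System | Squared error, up to logarithms |
|---|---|---|---|
| [1, Theorem 1] | expansive | $\rho\le1$ | at most $d^2/T$ |
| [1, Theorem 4] | ReLU | $\rho=1/2$ | at least $\min(1,e^{cd}/T)$ |
| [2, Theorem 3] | ReLU | $\rho<1$ | at most $e^{O(d\tau)}/T$ |
| **Corollary 1** | ReLU | $\rho<1$, after burn-in | equal to $\min_{0\le j<d}(\tau^{(d-1-j)/2}/T)^{4/(j^2+j+4)}$ |
| **Theorem 3** | ReLU | $\rho=1$ | between $T^{-4/(d^2-d+4)}$ and $T^{-\gamma_d}$ |

*Table 1: Comparison with earlier results. The last two rows treat $d$ as fixed.*

## 2 Problem Statement

We study (1) with $\phi(u)=\mathsf{ReLU}(u)=\max(u,0)$ and $\eta_t\sim\mathcal N(0,I)$. For $\rho\in[\frac12,1]$, let
$$\Theta(\rho)=\{A\in\mathbb R^{d\times d}:\|A\|\le\rho\},\qquad \tau=\frac1{1-\rho}\in[2,\infty],$$
where $\|A\|$ is the operator norm. The minimax risk is
$$\inf_{\hat A}\sup_{A\in\Theta(\rho)}\mathbb E_A\|\hat A(X_0,\dots,X_T)-A\|_{\mathsf F}^2 .$$
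We write it as $\mathcal L_0(\rho,T)$ when $X_0=0$. We write it as $\mathcal L_\pi(\rho,T)$ when $\rho<1$ and $X_0$ has the stationary law of $A$. Theorem 4 of [1] concerns $\mathcal L_0(\frac12,T)$.

For $\epsilon\in(0,1]$, define
$$\Psi_j(\epsilon)=\prod_{k=1}^{j}\min(\epsilon^{-k},\sqrt\tau),\qquad N_0(\epsilon)=\epsilon^{-2}\Psi_{d-1}(\epsilon),\qquad N_1(\epsilon)=\tau\Psi_{d-3}(\epsilon).$$
Empty products equal one. Comparing the factors in which $N_0$ and $N_1$ differ gives
$$N_1(\epsilon)>N_0(\epsilon)\iff \tau>\epsilon^{-(2d-1)}. \tag{2}$$

**Notation.** We put $n=d-1$ and $L=\log^2T$. The letter $C$ denotes constants that depend only on $d$. We write $u\lesssim v$ for $u\le L^Cv$. Every statement assumes that $T$ exceeds a constant depending only on $d$.

## 3 Lower Bounds for the ReLU Link

**Theorem 1 (Lower Bound).** *There is $C=C(d)$ such that the following hold for all $\rho\in[\frac12,1]$ and $\epsilon\in(0,1]$.*

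1. *If $T\le N_0(\epsilon)$, then $\mathcal L_0(\rho,T)\ge\epsilon^2/L^C$. If also $\rho<1$, the same bound holds for $\mathcal L_\pi(\rho,T)$.*
2. *If $\rho<1$ and $T\le N_1(\epsilon)/L^C$, then $\mathcal L_\pi(\rho,T)\ge\epsilon^2/L^C$.*

The two parts describe different obstacles. In the first, a neuron is active for a fraction of about $1/\Psi_{d-1}(\epsilon)$ of the time, and $\epsilon^{-2}$ activations are needed to learn its weights. In the second, activations arrive in bursts, and the whole trajectory falls between two bursts.

When $\sqrt\tau\ge\epsilon^{-(d-1)}$, we have $N_0(\epsilon)=\epsilon^{-2-\binom d2}$. The hard systems in this regime mix in time about $\epsilon^{-2(d-1)}$, which is polynomially smaller than $N_0(\epsilon)$. The slow rate thus persists long after the trajectory has mixed. We prove Theorem 1 in Appendix B.

## 4 Matching Upper Bounds for Least Squares

Let $\hat A$ minimize $\sum_{t<T}\|X_{t+1}-\mathsf{ReLU}(AX_t)\|^2$ over a $T^{-4}$-net of $\Theta(\rho)$ in Frobenius norm, chosen with at most $T^C$ elements.

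**Theorem 2 (Upper Bound).** *There is $C=C(d)$ such that, if $\rho<1$, $\epsilon\in(0,1]$ and $T\ge L^C(N_0(\epsilon)+N_1(\epsilon))$, then*
$$\sup_{A\in\Theta(\rho)}\mathbb E_A\|\hat A-A\|_{\mathsf F}^2\le\epsilon^2 .$$
*This holds both for $X_0=0$ and for a stationary trajectory.*

The proof is in Appendix C. Together, Theorems 1 and 2 identify $N_0+N_1$ as the stationary sample complexity, up to logarithmic factors in $T$ and in the accuracy. To state the result as a rate, define
$$r(\tau,T)=\min_{0\le j\le d-1}\left(\frac{\tau^{(d-1-j)/2}}{T}\right)^{4/(j^2+j+4)} .$$

**Corollary 1.** *If $\rho<1$ and $T\ge L^C\tau^{(d^2-d+4)/(4d-2)}$, then both $\mathcal L_0(\rho,T)$ and $\mathcal L_\pi(\rho,T)$ lie between $r(\tau,T)/L^C$ and $L^Cr(\tau,T)$.*

*Proof.* We have $N_0(\epsilon)=\min_j\epsilon^{-(j^2+j+4)/2}\tau^{(d-1-j)/2}$, so $N_0(\epsilon)=T$ exactly when $\epsilon^2=r(\tau,T)$. Theorem 1 gives the lower bound. For the upper bound, choose $\epsilon$ with $2L^{C'}N_0(\epsilon)=T$, where $C'$ is the constant of Theorem 2. The hypothesis forces $\epsilon\le\tau^{-1/(2d-1)}$. Hence $N_1(\epsilon)\le N_0(\epsilon)$ by (2), and Theorem 2 applies. ∎

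The risk passes through $d$ power laws after the burn-in, and only the last has the form $1/T$. For example, the stationary risk for $d=3$ is as follows, up to logarithms.

| $T\ll\tau$ | $\tau\ll T\le\tau^{5/4}$ | $\tau^{5/4}\le T\le\tau^2$ | $T\ge\tau^2$ |
|---|---|---|---|
| $1$ | $T^{-2/5}$ | $(\sqrt\tau/T)^{2/3}$ | $\tau/T$ |

In particular, on $\Theta(\rho)$ the exponential dependence on $\tau$ in [2] can be replaced by $\tau^{(d-1)/2}$, and by no smaller power.

## 5 Learning Without Mixing

Let $\mathbb P_A$ denote the law of the trajectory.

**Theorem 3 (Marginal Stability).** *Let $X_0=0$.*

1. *There is $\gamma_d>0$ such that*
$$T^{-4/(d^2-d+4)}\lesssim\mathcal L_0(1,T)\le T^{-\gamma_d}.$$
2. *For all $\rho\in[\frac12,1]$, $\epsilon\in(0,1]$ and $A,A'\in\Theta(\rho)$ with $\|A-A'\|_{\mathsf F}\ge\epsilon$,*
$$\mathsf{KL}(\mathbb P_A\|\mathbb P_{A'})+\mathsf{KL}(\mathbb P_{A'}\|\mathbb P_A)\gtrsim T/N_0(\epsilon).$$

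The first part shows that learning without mixing extends to ReLU, but with an exponent that tends to zero as $d$ grows. The second part needs no burn-in. It shows that the pair behind Theorem 1 is as close as possible in divergence, up to logarithms, including at $\rho=1$.

A bound on expected information does not give a bound with high probability for a non-mixing chain. We do not prove that $\gamma_d$ can be taken close to $4/(d^2-d+4)$. The proof of Theorem 3 is in Appendix D.

## 6 Proof Sketch

**A Cascade of Scales.** Let the first $n$ coordinates have scales $R_1\gg\dots\gg R_n$, with $R_{k+1}=\epsilon R_k$. The last neuron reads $-\sum_kx_k/R_k$, so it can be active only when $x_k\lesssim\epsilon R_k$ for every $k$. For independent coordinates, this would have probability about $\epsilon^n$.

We add a skew-symmetric interaction through which each coordinate pushes all later coordinates towards zero. It costs almost nothing in operator norm. Since it conserves energy, the noise entering the later coordinates is transferred to $x_1$. As a result, $x_1$ behaves like the norm of an $n$-dimensional random walk, and shrinking it by a factor $\epsilon$ has probability $\epsilon^n$. Once this has happened, $x_2$ plays the same role in dimension $n-1$. The total probability is $\epsilon^{n+(n-1)+\dots+1}$.

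**Shrinking Windows.** For the upper bound, we count visits to a Gaussian window with covariance $sI+\Sigma$ and decrease $s$ from about $\tau$ to $1$. The ellipsoid described by $\Sigma$ is almost invariant, and no neuron is far below its threshold on it. If the ellipsoid has $k$ axes much longer than $\sqrt s$, halving the width loses a factor of at most about $2^{n-k}$ of the visits.

At each scale, either almost no visits are lost, or we can add a new axis of length about $\epsilon\sqrt s$. The loss at rate $n-k$ is therefore incurred only while the width shrinks by a factor $\epsilon$. This gives the same sum $n+\dots+1$.

**Marginal Stability.** For a fixed $A$ with $\|A\|\le1$, linear programming duality divides the neurons into those that are rarely far below threshold and those whose outputs stay bounded on average. This gives a polynomial bound in terms of a condition number. The Łojasiewicz inequality then shows that every $A$ is extremely close to a matrix with a controlled condition number.

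## 7 Conclusion

We have determined, up to logarithms, the sample complexity of learning a stable ReLU system of fixed dimension from a stationary trajectory. Without expansivity, the mixing-free $1/T$ rate of [1] fails already in dimension two.

Three questions remain. The first is the exact risk from $X_0=0$ before the burn-in of Corollary 1, which includes the case $\rho=1$. The second is the dependence on $d$ of the constants and logarithmic factors. The third is whether a convex method attains these rates, since our estimator takes time $T^{O(d^2)}$.

## References

[1] P. Jain, S. S. Kowshik, D. Nagaraj, P. Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. arXiv:2105.11558, 2021.

[2] D. J. Foster, A. Rakhlin, T. Sarkar. Learning nonlinear dynamical systems from a single trajectory. arXiv:2004.14681, 2020.

[3] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. COLT, 2018.

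[4] T. Sarkar, A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. ICML, 2019.

[5] Y. Sattar, S. Oymak. Non-asymptotic and accurate learning of nonlinear dynamical systems. arXiv:2002.08538, 2020.

[6] I. Ziemann, S. Tu. Learning with little mixing. arXiv:2206.08269, 2022.

[7] E. Shekhtman, Y. Zhou, I. Ziemann, N. Matni, S. Tu. Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv:2510.06434, 2025.

[8] S. G. W. Wang, H. Tyagi. Learning switched non-linear dynamical systems from a single trajectory. arXiv:2607.23502, 2026.

[9] G. Huisken. Asymptotic behavior for singularities of the mean curvature flow. J. Differential Geometry, 1990.

[10] M. Kojima, N. Megiddo, T. Noma, A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Springer, 1991.

[11] B. Chen, P. T. Harker. A non-interior-point continuation method for linear complementarity problems. SIAM J. Matrix Analysis and Applications, 1993.

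[12] L. Le Cam. Convergence of estimates under dimensionality restrictions. Annals of Statistics, 1973.

[13] A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, Princeton, 1956.

[14] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## A Preliminaries

Write $F(x)=F_A(x)=\mathsf{ReLU}(Ax)$ and $G(x)=\mathsf{ReLU}(-Ax)$. Then $Ax=F(x)-G(x)$ and $\langle F(x),G(x)\rangle=0$. For $Q\succeq0$, write $\|x\|_Q^2=x^\top Qx$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $T^Ce^{-L}$. This is preserved under intersections of $T^C$ events. All time horizons below are at most $T^C$. We use four standard facts.

**(F1)** Suppose the martingale differences $Z_t$ are conditionally sub-Gaussian with predictable parameters $\sigma_t$. Then w.o.p.
$$\Big|\sum_{t\in \mathcal J}Z_t\Big|\le L\sqrt{|\mathcal J|}\,\big(1+\max_{t\in \mathcal J}\sigma_t\big)$$
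for every interval $\mathcal J$ on which $\sigma_t\le T^C$. To see this, apply Azuma's inequality to $Z_t\mathbf 1\{\sigma_t\le2^j\}$ and take a union bound over $\mathcal J$ and $j$. Centred Lipschitz functions of $\eta_t$ are sub-Gaussian, so (F1) applies to them.

**(F2)** If $A\in\Theta(\rho)$ and $X_0=x_0$, then w.o.p. $\|\eta_t\|\le L$ and $\|X_t\|\le\|x_0\|+L\sqrt{\min(t,\tau)}$ for all $t$. Indeed, $X_t$ is a $\sqrt{\min(t,\tau)}$-Lipschitz function of the noise, and $\mathbb E\|X_t\|^2\le\|x_0\|^2+d\min(t,\tau)$. Likewise, a stationary state has norm at most $L\sqrt\tau$ w.o.p.

**(F3)** If $q_t\in[0,1]$ is adapted, then w.o.p. $\sum q_t\ge\frac12\sum\mathbb E[q_t\mid\text{past}]-L$. This follows from $\mathbb Ee^{-q}\le e^{-\mathbb Eq/2}$.

**(F4)** Put
$$S(A,A')=\sum_{t<T}\|F_A(X_t)-F_{A'}(X_t)\|^2 .$$
For a common initial law, $\mathsf{KL}(\mathbb P_A\|\mathbb P_{A'})=\frac12\mathbb E_AS(A,A')$. For any two hypotheses, the minimax risk is at least $\frac14\|A-A'\|_{\mathsf F}^2\,(1-\mathsf{TV}(\mathbb P_A,\mathbb P_{A'}))$.

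## B Analysis of the Lower Bound

### B.1 The Construction

Let $\Lambda$ be a sufficiently large power of $L$, fixed in the proof of Lemma 1. Choose parameters satisfying
$$0<\beta\le1,\qquad W_1\ge\dots\ge W_n\ge\Lambda,\qquad W_{k+1}\ge\beta W_k,\qquad 0\le\theta\le\beta/L^2 .$$
Put $R_k=W_k/\beta$ and $W_0=R_1$, and assume $R_1\le T^d$. Note that $W_{k-1}\le R_k$ for all $k$.

For $x\in\mathbb R^d$ and $k\le n$, define
$$y_k=\frac{x_k}{R_k},\qquad b_k=\frac{y_k}{R_k}+\frac1{W_k}\Big(\sum_{j<k}y_j-\sum_{k<j\le n}y_j\Big).$$
The matrix $A_\theta$ is given by
$$(A_\theta x)_k=x_k-b_k\quad(k\le n),\qquad (A_\theta x)_d=-\frac1{2n}\sum_{k\le n}y_k+\theta x_d .$$
By skew-symmetry, $\sum_kx_kb_k=\|y\|^2$. Also $|b_k|\le\sqrt n\,\|y\|/\Lambda$. Therefore
$$\|A_\theta x\|^2\le\sum_{k\le n}x_k^2-\|y\|^2+2\theta^2x_d^2\le(1-R_1^{-2})\|x\|^2 .$$
Thus $A_\theta\in\Theta(\rho)$ whenever $2R_1^2\le\tau$. The first $n$ coordinates form a Markov chain that does not depend on $\theta$. Define
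$$\mathcal B=\{x:|x_k|\le W_k\text{ for all }k\le n\},\qquad p=\prod_{k\le n}\frac{W_k}{R_1}.$$

### B.2 The Corner Is Rarely Visited

**Lemma 1.** *Let $\mathcal H$ be the event that $X_t\in\mathcal B$ for some $t\in[t_0,t_0+W_n^2]$. If $X_0=0$ and $1\le t_0\le T^{3d}$, then*
$$\mathbb P(\mathcal H)\lesssim\prod_{k\le n}\min\Big(1,\frac{W_k}{\min(\sqrt{t_0},R_1)}\Big).$$
*For a stationary trajectory, $\mathbb P(\mathcal H)\lesssim p$.*

*Proof.* Couple the two starts using the same noise. This shows that at time $t_0=\lceil2LR_1^2\rceil$, the law of the chain started at zero is within $T^Ce^{-L}$ of the stationary law in total variation. The second claim thus follows from the first, and we take $X_0=0$.

In this proof, coordinate indices are at most $n$, and $M$ denotes powers of $L$ whose exponents do not depend on $\Lambda$. We choose $\Lambda$ so that $M\Lambda^{-1/4}\le1/L$ for each of the finitely many such powers. Steps 1–3 take place on the event that (F2) holds and that (F1) holds for the martingales appearing in them. In particular, every coordinate of $X_t$ is at least $-L$.

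Put $r_k(x)^2=\sum_{j\ge k}x_j^2$ and $\Delta_k(x)=r_k(x)^2-r_k(F(x))^2$. Direct calculation gives
$$\Delta_k=2\sum_{j\ge k}y_j^2+\frac2\beta\sum_{i<k\le j}y_iy_j-\sum_{j\ge k}b_j^2+\sum_{j\ge k}G_j^2, \tag{3}$$
$$r_k(X_{t+1})^2=r_k(X_t)^2-\Delta_k(X_t)+r_k(\eta_t)^2+2\sum_{j\ge k}F(X_t)_j\,\eta_{t,j}. \tag{4}$$

**Step 1: $r_k(X_t)\le L^2R_k$ for all $k$ and $t$.** Suppose this first fails at time $t_1$, for the index $k$. Before $t_1$, we have $|y_j|\le L^2$ and $y_j/\beta\ge-L/\Lambda$. Hence
$$y_iy_j/\beta\ge-L^3/\Lambda,\qquad |b_j|\le M/\Lambda, \tag{5}$$
and (3) gives $\Delta_k\ge2r_k^2/R_k^2-1$. Let $t_1-l$ be the last earlier time at which $r_k\le L^2R_k/2$. Summing (4) and using (F1),
$$\tfrac34L^4R_k^2\le\tfrac12L^4-\tfrac14lL^4+CL^3\sqrt l\,R_k\le\tfrac12L^4+CL^2R_k^2 .$$
This is a contradiction. Consequently, (5) and the bounds $|y_j|\le L^2$ and $G_j\le L+1$ hold at all times.

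**Step 2: The approach to $\mathcal B$ is diffusive.** Suppose $X_t\in\mathcal B$. We show by induction on $k$ that
$$r_k(X_{t-s})^2\le M(s+W_k^2)\qquad\text{for }0\le s\le\min(t,2W_{k-1}^2).$$
On this time interval, the induction hypothesis gives $|x_i|\le MW_i$ for every $i<k$. Then $\Delta_k\le M$ by (3). Let $r_*$ be the maximum of $r_k$ on $[t-s,t]$. By (4) and (F1),
$$r_*^2\le nW_k^2+Ms+CL\sqrt s\,(r_*+L),$$
which proves the claim. It follows that on $\mathcal H$, for $0\le s\le\min(t_0,W_{k-1}^2)$,
$$r_k(X_{t_0-s})^2\le M(s+W_k^2),\qquad |X_{t_0-s,i}|\le MW_i\quad(i<k). \tag{6}$$

**Step 3: Little energy is lost during the approach.** Put
$$u_k=\lceil\Lambda W_k^2\rceil,\qquad v_k=\big\lfloor\min(t_0,W_{k-1}^2)/\Lambda\big\rfloor .$$
We claim that on $\mathcal H$, for $u_k\le s\le v_k$,
$$\sum_{t=t_0-s}^{t_0-1}|\Delta_k(X_t)|\le s/L. \tag{7}$$
All sums over time in this step are over that interval. On it, (3) and (6) give $r_k\le M\sqrt s$ and
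$$|\Delta_k|\le M\sum_{j\ge k}(|y_j|+G_j)+M/\Lambda .$$
It suffices to bound the time average of each $|y_j|$ and $G_j$, $j\ge k$, by $M\Lambda^{-1/4}$.

First, $|y_k|\le M\sqrt s/R_k\le M\Lambda^{-1/2}$. Next, summing $X_{t+1,j}=X_{t,j}-b_j+G_j+\eta_{t,j}$ gives
$$\sum_tG_j\le M\sqrt s+Ms/\Lambda\le Ms\Lambda^{-1/2}.$$

It remains to treat $y_j$ for $j>k$. Let $H=\Lambda^{1/4}W_k$ and $h(u)=H\log(1+e^{u/H})$. The function $h$ is increasing, convex and 1-Lipschitz. For $Z\sim\mathcal N(0,1)$, it satisfies
$$\mathbb Eh(u+Z)\ge h(u)+(CH)^{-1}\mathbf 1\{0\le u\le2H\}.$$
By (6) and the lower bound on the coordinates, $b_k\le M/R_k$, so $F(X_t)_k\ge X_{t,k}-M/R_k$. Also, $X_{t,k}\le H$ implies $F(X_t)_k\le2H$. Summing the increments of $h(X_{t,k})$ and applying (F1), we get
$$\#\{t:X_{t,k}\le H\}\le MH(\sqrt s+s/R_k)\le Ms\Lambda^{-1/4}.$$
These times contribute at most $Ms\Lambda^{-1/4}$ to $\sum_t|y_j|$. For the other times, note that (3) and (5) give
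$$\Delta_{k+1}\ge2\Lambda^{1/4}\,\mathbf 1\{x_k>H\}\,\mathsf{ReLU}(y_j)-1 .$$
On the other hand, (4) and $r_{k+1}\le M\sqrt s$ give $\sum_t\Delta_{k+1}\le Ms$. Since $y_j\ge-L/\Lambda$, we conclude that $\sum_t|y_j|\le Ms\Lambda^{-1/4}$. This proves (7).

**Step 4: The cost of each scale.** Consider an index $k$ with $u_k\le v_k$. On the interval $\mathcal J_k=[t_0-v_k,\;t_0-\lceil W_k^2\rceil]$, put
$$\sigma_t=u_k+t_0-t,\qquad Z_t=\sigma_t^{-(n-k+1)/2}\exp\big(-r_k(X_t)^2/2\sigma_t\big).$$
Gaussian convolution gives $\mathbb E[Z_{t+1}\mid X_t]=Z_t\,e^{\Delta_k(X_t)/2\sigma_t}$. Thus $Z_t\exp(-\sum_{t'<t}\Delta_k(X_{t'})/2\sigma_{t'})$ is a nonnegative martingale on $\mathcal J_k$. Its initial value is at most $v_k^{-(n-k+1)/2}$.

Let $\mathcal E_k$ be the event that $r_k^2\le u_k$ at the end of $\mathcal J_k$ and that $\sum\Delta_k(X_t)/\sigma_t\le1$ over the steps of $\mathcal J_k$. By Markov's inequality,
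$$\mathbb P(\mathcal E_k\mid\text{the past at the start of }\mathcal J_k)\le e\,(2u_k/v_k)^{(n-k+1)/2}.$$
By (6), and by (7) summed over $O(\log T)$ dyadic ranges of $s$, the event $\mathcal H$ implies every $\mathcal E_k$ w.o.p. The intervals $\mathcal J_k$ do not overlap, so the conditional bounds multiply.

Write $\bar W_k=\min(W_k,\sqrt{t_0})$. If $u_k>v_k$, then $\bar W_k/\bar W_{k-1}\gtrsim1$, so the omitted indices cost only a power of $L$. We obtain
$$\mathbb P(\mathcal H)\lesssim\prod_{k\le n}\Big(\frac{\bar W_k}{\bar W_{k-1}}\Big)^{n-k+1}=\prod_{k\le n}\frac{\bar W_k}{\bar W_0}.$$
The exceptional probability is absorbed because the right side is at least $T^{-C}$. ∎

### B.3 Proof of Theorem 1

We compare $A_0$ with $A_\theta$. For either matrix and either start,
$$|X_{t+1,d}|\le\tfrac12|X_{t,d}|+\|\eta_{t-1}\|+\|\eta_t\|,$$
where $\eta_{-1}=0$ for the zero start. So $X_{t,d}$ has bounded fourth moment, and $|X_{t,d}|\le L$ w.o.p.

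If the last row of either matrix is positive at $x$, then $\sum_kx_k/W_k\le2n|x_d|/L^2$. When $|x_d|\le L$ and all $x_k\ge-L$, this forces $x\in\mathcal B$. Thus, w.o.p., both last neurons are inactive whenever $X_t\notin\mathcal B$. The two maps always differ by at most $\theta|x_d|$.

For $X_0=0$, Lemma 1 and (F4) now give
$$\mathsf{KL}(\mathbb P_{A_0}\|\mathbb P_{A_\theta})\lesssim\theta^2\big(Tp+W_n^2/\beta\big). \tag{8}$$
Here the times $t\le R_1^2$ contribute at most $1+\sum_{t\le R_1^2}W_{n-1}W_n/t\lesssim W_n^2/\beta$ to the sum of the bounds in Lemma 1.

For stationary trajectories, drive both chains with the same two-sided noise sequence. They agree at time $t+1$ w.o.p. unless $X_t\in\mathcal B$. In particular, their initial laws are within $L^Cp$ in total variation. Starting both chains from the stationary law of $A_0$ and applying Pinsker's inequality gives the first bound below. Covering the horizon by intervals of length $W_n^2$ gives the second:
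$$\mathsf{TV}\lesssim p+\sqrt{\theta^2Tp},\qquad \mathsf{TV}\lesssim(1+T/W_n^2)\,p. \tag{9}$$

Let $K$ be a power of $L$ that is sufficiently large in terms of $\Lambda$ and the factors hidden in (8) and (9). In each case below, the total variation distance is at most $\frac12$. The risk is then at least $\theta^2/8$ by (F4).

**Part 1.** By increasing $\epsilon$, we may assume $T=N_0(\epsilon)$, so that $\epsilon\ge T^{-1/2}$.

If $\sqrt\tau\le2K\Lambda$, then $\epsilon^2\lesssim1/T$. In this case we use the matrices $0$ and $\theta e_1e_1^\top$ with $\theta=1/(2\sqrt T)$. Their divergence from the initial law of the zero matrix is at most $1/8$, and their stationary laws are within $C\theta$ in total variation.

Otherwise, take
$$\beta=\max\Big(\frac\epsilon K,\frac{2\Lambda}{\sqrt\tau}\Big),\quad R_1=\min\Big(\frac{\Lambda}{\beta^n},\frac{\sqrt\tau}2\Big),\quad W_k=\max(\beta^kR_1,\Lambda),\quad\theta=\frac{\epsilon}{KL^2}.$$
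These parameters are admissible, with $\beta\le1/K$, $W_1=\beta R_1$ and $W_n=\Lambda$. Moreover $p\le\beta$, and
$$p\le\prod_{k\le n}\max\big(\epsilon^k,2\Lambda/\sqrt\tau\big)\le(2\Lambda)^n/\Psi_n(\epsilon).$$
Hence $\theta^2Tp\le(2\Lambda)^n/K^2$ and $\theta^2W_n^2/\beta\le\Lambda^2/K$. Now apply (8) and the first bound in (9).

**Part 2.** Assume $T\le N_1(\epsilon)/K^3$. We use the second bound in (9), with $\theta=\beta/L^2$.

If $T\le\tau/K^3$, take $\beta=1/K$ and $W_1=\dots=W_n=\sqrt{KT}/2$. Then $(1+T/W_n^2)p\le2/K$. This case covers $d\le3$.

Otherwise $n\ge3$ and $\tau<K^3T$. By Part 1, we may assume $T>N_0(\epsilon)$, and then (2) gives $\tau>\epsilon^{-2n-1}$. Take
$$\beta=\epsilon/K,\qquad R_1=\sqrt\tau/2,\qquad W_k=\beta^{\min(k,n-1)}R_1 .$$
Since $\epsilon^{n-1}\sqrt\tau\ge\tau^{1/(2n)}$ and $T\le N_1(\epsilon)\le\tau^{n/2}$, we have $W_n\ge\Lambda$. Finally, $p\le1/K$ and
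$$\frac{Tp}{W_n^2}=\frac{T}{R_1^2}\prod_{k\le n-2}\beta^k\le\frac{4T}{N_1(\epsilon)}\le\frac4{K^3}.\qquad∎$$

## C Analysis of Least Squares

### C.1 From Visits to Estimation

**Lemma 2.** *Fix $X_0=x_0$ with $\|x_0\|\le T$, and let $\epsilon\ge T^{-1/2}$. Suppose that for every pair $A,A'\in\Theta(\rho)$ with $\|A-A'\|_{\mathsf F}\ge\epsilon/2$, we have $S(A,A')\ge L$ w.o.p. under at least one of the two laws. Then $\hat A$ has risk at most $\epsilon^2/2$.*

*Proof.* Take such a pair, labelled so that the hypothesis holds under $A$. Let $\ell=d\mathbb P_{A'}/d\mathbb P_A$. The Gaussian likelihood gives $\mathbb E_A[\sqrt\ell\,e^{S/8}]=1$. Hence
$$\int\min(d\mathbb P_A,d\mathbb P_{A'})\le\mathbb P_A(S<L)+\mathbb E_A[\sqrt\ell\,\mathbf 1\{S\ge L\}]\le2e^{-L/8}.$$
Under either matrix, this bounds the probability that the other has at least as large a likelihood.

Least squares maximizes the likelihood over the net. So if the true matrix belongs to the net, the error exceeds $\epsilon/2$ with probability at most $T^Ce^{-L/8}$. By (F4) and Pinsker's inequality, replacing the true matrix by its nearest net point changes the law by at most $T^{-2}$ in total variation. The loss is at most $4d$, so the risk is at most $(\epsilon/2+T^{-4})^2+CT^{-2}\le\epsilon^2/2$. ∎

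If $\|A-A'\|_{\mathsf F}\ge\epsilon/2$, some corresponding rows $a,a'$ differ by at least $\epsilon/(2\sqrt d)$. Label the matrices so that $\|a\|\ge\|a'\|$. Then, with a factor of two to spare,
$$\alpha:=\|a\|\ge\frac{\epsilon}{8\sqrt d},\qquad\|a-a'\|\ge\frac{\epsilon}{8\sqrt d}. \tag{10}$$
Define
$$q(x)=\min\big(1,|\mathsf{ReLU}\langle a,x\rangle-\mathsf{ReLU}\langle a',x\rangle|^2\big),\qquad\bar q(y)=\mathbb Eq(y+\eta).$$
Note that $S(A,A')\ge\sum_{t<T}q(X_t)$.

**Lemma 3.** *Assume (10). If $\langle a,z\rangle\ge-\alpha/L^2$, then for every $y$,*
$$\bar q(y)\ge L^{-C}\epsilon^2\big(e^{-\|y-z\|^2/2}-e^{-L}\big).$$

*Proof.* We may assume $\|y-z\|^2\le2L$. On the ball of radius $1/L$ about $z$, the density of $y+\eta$ is at least $C^{-1}e^{-\|y-z\|^2/2}$. Take the half-ball where $\langle a,x-z\rangle\ge0$ and remove two thin slabs. This leaves a constant fraction of the ball on which
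$$\langle a,x\rangle\ge\frac{\epsilon}{CL},\qquad|\langle a-a',x\rangle|\ge\frac{\epsilon}{CL}.$$
For $u\ge0$, we have $|u-\mathsf{ReLU}(v)|\ge\min(u,|u-v|)$. So $q\ge\epsilon^2/(CL)^2$ on this set. ∎

### C.2 Windows

Fix $A$ with $\|A\|\le1$ and a row satisfying (10). Put
$$E=I-A^\top A\succeq0,\qquad\delta=\alpha/L^4,\qquad\nu=L^6 .$$
A *triple* consists of vectors, or matrices, $(z,z^+,z^-)$ with $Az=z^+-z^-$. The superscripts are labels and carry no sign condition. An example is $(x,F(x),G(x))$. Linear combinations of triples are triples, and every vector triple satisfies
$$\|z^+\|^2+\|z^-\|^2+\|z\|_E^2=\|z\|^2+2\langle z^+,z^-\rangle. \tag{11}$$

**Lemma 4.** *Let $c$ be a vector triple and $J$ a matrix triple. Put $\Sigma=JJ^\top$ and $Q_s=(sI+\Sigma)^{-1}$. Suppose $J^+(J^+)^\top\preceq\Sigma-hI$ with $0\le h<s$. Given $x$, let*
$$w=Q_s(x-c),\qquad\xi=J^\top w,\qquad z=c+J\xi,\qquad z^\pm=c^\pm+J^\pm\xi .$$
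*Then $x-z=sw$ and $\|x-c\|_{Q_s}^2=s\|w\|^2+\|\xi\|^2$. Moreover,*
$$\|F(x)-c^+\|_{Q_{s-h}}^2\le\|x-c\|_{Q_s}^2-s\|w\|_E^2+\frac2s\big(\langle z^+,z^-\rangle-\langle F(x),z^-\rangle-\langle G(x),z^+\rangle\big).$$

*Proof.* The two identities follow from the definitions. Since $sI+J^+(J^+)^\top\preceq Q_{s-h}^{-1}$, every vector $u$ satisfies
$$\|u+J^+\xi\|^2_{Q_{s-h}}\le\|u\|^2/s+\|\xi\|^2 .$$
Take $u=F(x)-z^+$. Bound $\|u\|^2$ by applying (11) to the triple $(x-z,\,F(x)-z^+,\,G(x)-z^-)$. ∎

**Definition.** A *window at scale $s$* is a vector triple $c$ and a matrix triple $J$ such that, with $\Sigma=JJ^\top$:

- **(W1)** $c^\pm\ge0$, $\ \langle c^+,c^-\rangle\le C\delta$, $\ \|c^-\|\le C\delta$, and $\|c^+-c\|\le C\delta/\sqrt s$;
- **(W2)** $J^+(J^+)^\top\preceq\Sigma$, $\ \operatorname{tr}(E\Sigma)\le C\delta$, and $|J^\pm\xi|\le Cc^\pm\|\xi\|/L$ coordinatewise for all $\xi$.

The zero triples form a window. A window at scale $s$ is also a window at every smaller scale. We will enlarge a window at most $d$ times, and $C$ may increase each time. The next lemma supplies the enlargement.

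**Lemma 5.** *Given a window at scale $s\ge1$, there are a vector triple $m$ and a matrix triple $\hat J$, with $\hat\Sigma=\hat J\hat J^\top$, such that:*

1. *$m^\pm>0$, $\ m_i^+m_i^-=1$ for all $i$, $\ c^\pm\le Cm^\pm$, and $\|m^-\|\le C$;*
2. *$\|m-c\|\le C\sqrt s$ and $\|m^+-m\|\le C/\sqrt s$;*
3. *$\hat J^+(\hat J^+)^\top=\hat\Sigma-I$ and $\operatorname{tr}(E\hat\Sigma)\le d$;*
4. *$|\hat J^\pm\xi|\le\sqrt d\,m^\pm\|\xi\|$ and $\langle\hat J^+\xi,\hat J^-\xi\rangle\le0$ for all $\xi$.*

*Consequently, the triples $c'=(1-\delta)c+\delta m$ and $J'=[J,\ \delta\hat J/L]$ form a window at scale $s$.*

*Proof.* Let $\varphi(u)=(u+\sqrt{u^2+4})/2$. This function is 1-Lipschitz, and it satisfies $\varphi(u)-\varphi(-u)=u$ and $\varphi(u)\varphi(-u)=1$. Let $m$ be the fixed point of the contraction
$$m\mapsto c+(1-1/s)\big(\varphi(Am)-c^+\big),$$
and put $m^\pm=\varphi(\pm Am)$. Applying (11) to $m-c$ gives
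$$\tfrac1s\|m^+-c^+\|^2+\|m^--c^-\|^2+2\langle m^+,c^-\rangle+2\langle c^+,m^-\rangle\le2d+C\delta .$$
Every term on the left is nonnegative. Together with $m^+-m=c^+-c+(m^+-c^+)/s$, this proves items 1 and 2.

Let $D$ be diagonal with $D_{ii}=m_i^+/(m_i^++m_i^-)$. Since $\|DA\|<1$, the equation $\hat\Sigma=DA\hat\Sigma A^\top D+I$ has a positive definite solution. Set
$$\hat J=\hat\Sigma^{1/2},\qquad\hat J^+=DA\hat J,\qquad\hat J^-=(D-I)A\hat J .$$
Taking the trace of the equation for $\hat\Sigma$ gives
$$\operatorname{tr}(E\hat\Sigma)+\sum_i(1-D_{ii}^2)(A\hat\Sigma A^\top)_{ii}=d .$$
Since $1-D_{ii}^2\ge(m_i^++m_i^-)^{-2}$, row $i$ of $A\hat J$ has norm at most $\sqrt d\,(m_i^++m_i^-)$. Items 3 and 4 follow. Substituting items 1–4 into (W1) and (W2) proves the last assertion. ∎

### C.3 Shrinking a Window

The process $Y_t=F(X_{t-1})$ is a Markov chain with kernel $\mathcal Kf(y)=\mathbb Ef(F(y+\eta))$, and $X_t=Y_t+\eta_{t-1}$.

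A *test function at scale $s$* is a function $f=e^{-U}$, where $U$ is a nonnegative quadratic with Hessian at most $(C/s)I$. Let $\mu$ be a measure of mass at most $T$, and let $b\ge Te^{-L}$. We call $\mu$ *$b$-balanced for $f$* if
$$\mu(\mathcal Kf)\le\Big(1+\frac1{Ls}\Big)\mu(f)+b. \tag{12}$$
For a given window, put
$$V_s(y)=\tfrac12\|y-c\|^2_{Q_s},\qquad\Phi_s=\mu(e^{-V_s}).$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues, with $\lambda_0=\infty$.

Each of the next two lemmas concerns a window at scale $s$ and assumes (12) for one test function at that scale. This function is identified in the proof and does not depend on $\mu$.

**Lemma 6 (Costly step).** *If $\lambda_k(\Sigma)\ge Ls$, then*
$$\Phi_s\ge\exp\Big(-\frac{\max(n-k,0)+\alpha^2}{2s}-\frac C{Ls}-\frac C{s^2}\Big)\Phi_{s+1}-2b .$$

*Proof.* In the notation of Lemma 4, put
$$Q'=Q_s-sQ_sEQ_s,\qquad U(x)=\tfrac12\|x-c\|_{Q'}^2=V_s(x)-\tfrac s2\|w\|_E^2 .$$
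Then $0\preceq Q'\preceq Q_s$ and $U(x)\ge\|\xi\|^2/2$.

If $U(x)\le L$, then (W2) gives $0\le z^\pm\le2c^\pm$. Lemma 4 with $h=0$ gives $\frac12\|F(x)-c^+\|_{Q_s}^2\le U(x)+C\delta/s$. Since $\|c^+-c\|_{Q_s}\le C\delta/s$, we get
$$V_s(F(x))\le U(x)+\frac1{Ls}\qquad\text{whenever }U(x)\le L. \tag{13}$$
Thus $e^{-V_s(F(x))}\ge e^{-1/(Ls)}e^{-U(x)}-e^{-L}$ for every $x$.

Next, $I-(I+Q')^{-1}\preceq I-(I+Q_s)^{-1}=Q_{s+1}$. Gaussian integration therefore gives
$$\mathbb Ee^{-U(y+\eta)}\ge\det(I+Q')^{-1/2}e^{-V_{s+1}(y)}\ge e^{-\operatorname{tr}Q'/2}\,e^{-V_{s+1}(y)} .$$
Finally, $(sQ_s)^2\succeq I-2\Sigma/s$ and $\operatorname{tr}E=d-\|A\|_{\mathsf F}^2\ge1-\alpha^2$. Hence
$$s\operatorname{tr}Q'=\operatorname{tr}(sQ_s)-\operatorname{tr}\big(E(sQ_s)^2\big)\le d-k+\frac dL-(1-\alpha^2)+\frac Cs .$$
Integrate against $\mu$ and apply (12) to $e^{-V_s}$. ∎

With $\hat\Sigma$ from Lemma 5 at scale $s$, put $\tilde\Sigma=\Sigma+\nu\hat\Sigma$ and $\tilde Q_r=(rI+\tilde\Sigma)^{-1}$.

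**Lemma 7 (Free step).** *If $s\ge2\nu$ and*
$$s\operatorname{tr}(Q_s-\tilde Q_s)\le L^{-2}, \tag{14}$$
*then $\Phi_s\ge e^{-C/(Ls)}\Phi_{s+1}-Cb$.*

*Proof.* Write $V=V_s$, and define
$$V^*(y)=\tfrac12\|y-m\|^2_{Q_s},\qquad\tilde V_r(y)=\tfrac12\|y-c\|^2_{\tilde Q_r},\qquad\Gamma(x)=\langle F(x),m^-\rangle+\langle G(x),m^+\rangle .$$
We have $\Gamma\ge0$, $V^*\le2V+C$ and $\tilde V_{s-\nu}\le2\tilde V_s\le2V$. For $V(x)\le L$, we claim that
$$\begin{aligned}
V(F(x))&\le V(x)+1/s,\\
V^*(F(x))&\le V^*(x)+\big(C\sqrt L-\Gamma(x)/2\big)/s,\\
\tilde V_{s-\nu}(F(x))&\le\tilde V_s(x)+C\sqrt{\nu L}\,\big(1+\Gamma(x)\big)/s .
\end{aligned}\tag{15}$$

The first inequality follows from (13).

For the second, apply Lemma 4 to $m$ and $J$ with $h=0$. Here $\|\xi\|\le C\sqrt L$, so $m^\pm/2\le z^\pm\le2m^\pm$. The bracket in Lemma 4 is therefore at most $4d-\Gamma/2$. Moving the centre from $m^+$ to $m$ costs at most $C\sqrt L/s$, because $\|m^+-m\|_{Q_s}\le C/s$ and $V^*(F(x))\le CL$.

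For the third, apply Lemma 4 to $c$ and $[J,\sqrt\nu\hat J]$ with $h=\nu$. Now $\xi=(\xi_1,\xi_2)$ has norm at most $\sqrt{2L}$, and
$$z^\pm=(c^\pm+J^\pm\xi_1)+\sqrt\nu\,\hat J^\pm\xi_2 .$$
The first summand lies between $0$ and $Cm^\pm$. The second has absolute value at most $C\sqrt{\nu L}\,m^\pm$. The inner product of the two second summands is nonpositive by Lemma 5. So the bracket is at most $C\sqrt{\nu L}(1+\Gamma)$. Moving the centre from $c^+$ to $c$ costs at most $1/s$. This proves (15).

Put $\omega=1/(L\sqrt\nu)$, and define
$$f=\exp\Big(-V-\frac{V^*+\omega\tilde V_s}{L}\Big),\qquad g=\exp\Big(-V-\frac{V^*+\omega\tilde V_{s-\nu}}{L}\Big).$$
Then $g\le f\le e^{-V}$. In the corresponding combination of the inequalities (15), the coefficient of $\Gamma$ is negative. Hence $g(F(x))\ge e^{-2/s}f(x)-e^{-L}$ for every $x$. Jensen's inequality gives $\mathbb Ef(y+\eta)\ge e^{-C/s}f(y)$. Applying (12) to $g$, we obtain
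$$\mu(f-g)\le C\Phi_s/s+2b. \tag{16}$$

Let $w=Q_s(y-c)$ and $\tilde w=\tilde Q_s(y-c)$. On $\{V\le L\}$, we have $f\ge C^{-1}e^{-V}$ and
$$\tfrac\nu2\|\tilde w\|^2\le\tilde V_{s-\nu}-\tilde V_s\le L .$$
Since $\omega\nu/L=L$, it follows that $f-g\ge C^{-1}L\|\tilde w\|^2e^{-V}$ on this set. On the same set, (14) gives
$$\|w-\tilde w\|^2\le2V\,\|Q_s-\tilde Q_s\|\le\frac2{Ls}.$$
So (16) implies
$$\mu\big(\|w\|^2e^{-V}\mathbf 1\{V\le L\}\big)\le\frac{C}{Ls}\Phi_s+Cb .$$

Finally, $0\le V_s-V_{s+1}\le\|w\|^2/2\le V_s/s$. Thus $e^{-V_{s+1}}-e^{-V_s}$ is at most $C\|w\|^2e^{-V}$ on $\{V\le L\}$, and at most $Ce^{-L}$ elsewhere. Integrating gives $\Phi_{s+1}-\Phi_s\le C\Phi_s/(Ls)+Cb$. ∎

### C.4 Descent Through the Scales

**Proposition 1.** *Assume (10), and let $s_0\le T$ be a positive integer. Put $\Psi'_j=\prod_{k\le j}\min(\epsilon^{-k},\sqrt{s_0})$. There is a deterministic list of at most $s_0$ test functions, at scales below $s_0$, with the following property. If $\mu$ is $b$-balanced for all of them and*
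$$\Phi:=\int e^{-\|y\|^2/2s_0}\,d\mu(y)\ge\max\big(1,\ L^Cb\,s_0\Psi'_{n-2}\big),$$
*then $\mu(\bar q)\gtrsim\epsilon^2\Phi/\Psi'_n$.*

*Proof.* Start with the zero window at scale $s_0$, and decrease $s$ one unit at a time. We proceed in phases $k=0,1,\dots$, maintaining $\lambda_k(\Sigma)\ge L^3s$ during phase $k$. Once $s<2\nu$, we use Lemma 6 for all remaining steps, which loses a factor of at most $L^C$.

In phase $k$, use free steps as long as (14) holds. Suppose it first fails at scale $s_*$. Then $k<d$ and
$$\lambda_{k+1}(\tilde\Sigma)\ge s_*/L^3 ,$$
since otherwise the left side of (14) would be at most $d/L^3$. Take a costly step to $s_*$, and replace the window by $(c',J')$ from Lemma 5.

We have $\Sigma'\succeq\Sigma$ and $\|c'-c\|\le C\delta\sqrt{s_*}$. So the replacement increases $V_{s_*}$ by at most one on $\{V_{s_*}\le L\}$. The new value of $\Phi_{s_*}$ is therefore at least $\Phi_{s_*}/e-b$. Also $\Sigma'\succeq\delta^2L^{-2}\nu^{-1}\tilde\Sigma$, so
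$$\lambda_{k+1}(\Sigma')\ge\delta^2L^{-11}s_* .$$
Continue with costly steps, using the index $k$, until $s\le\delta^2L^{-14}s_*$. Phase $k+1$ can then begin. There are at most $d$ replacements, and none of the choices depends on $\mu$.

Let $\Omega_s$ be the reciprocal of the product of the multiplicative factors incurred down to scale $s$. Let $\ell_k$ be the sum of $1/s'$ over the scales $s'\ge\max(s,2\nu)$ at which phase $k$ takes a costly step. Then
$$\ell_k\le\log(L^{14}/\delta^2)+C,\qquad\sum_k\ell_k\le\log(s_0/s)+C .$$
The terms $C/(Ls)$ and $C/s^2$ have bounded sums. The terms involving $\alpha^2$ contribute a factor of at most $L^C$, because $\alpha^2\log(1/\alpha)$ is bounded. Since $\sum_k\max(n-k,0)\ell_k=\sum_{j=1}^n\sum_{k<j}\ell_k$, we obtain
$$\Omega_s\lesssim\prod_{j=1}^n\min\big(\alpha^{-j},\sqrt{s_0/s}\big).$$
By (10), $\Omega_1\lesssim\Psi'_n$. Bounding the last two factors by $\sqrt{s_0/s}$ (or the only factor, if $n=1$) gives $\sum_s\Omega_s\lesssim s_0\Psi'_{n-2}$. Unrolling the recursion,
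$$\Omega_1\Phi_1\ge\Phi-Cb\sum_s\Omega_s\ge\Phi/2 .$$

Now consider the final window, and let $V_1(y)\le L$. The point $z$ of Lemma 4 satisfies $\|y-z\|^2\le2V_1(y)$ and $Az=z^+-z^-\ge-2c^-$. Hence $\langle a,z\rangle\ge-C\delta\ge-\alpha/L^2$. Lemma 3 gives
$$\mu(\bar q)\ge L^{-C}\epsilon^2(\Phi_1-Te^{-L}).$$
Since $\Phi_1\ge T^{-C}$, the last term is negligible, and the claim follows. ∎

### C.5 Proof of Theorem 2

By (F2), we may condition on $X_0=x_0$ with $\|x_0\|\le L\sqrt\tau$. The excluded event contributes at most $T^Ce^{-L}$ to the risk. We verify the hypothesis of Lemma 2, working under the matrix $A$ chosen in (10). Take
$$\mu=\sum_{t=1}^{T-1}\delta_{Y_t},\qquad s_0=\lceil L^3\tau\rceil ,$$
where $\delta_y$ is the unit mass at $y$. By (F2), $\Phi\ge T/2$ w.o.p.

A test function $f=e^{-U}$ at scale $s$ satisfies $\|\nabla f\|^2\le(C/s)Ue^{-2U}\le Cf/s$. Since $F$ is 1-Lipschitz, the Gaussian Poincaré inequality gives
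$$\operatorname{Var}\big(f(Y_{t+1})\mid Y_t\big)\le(C/s)\,\mathcal Kf(Y_t).$$
A centred variable $Z\in[-1,1]$ satisfies $\mathbb Ee^{uZ}\le e^{u^2\operatorname{Var}Z}$ for $0\le u\le1$. Using this with $u=L^{-2}$, we get, w.o.p.,
$$\sum_{t=1}^{T-1}\big(\mathcal Kf(Y_t)-f(Y_{t+1})\big)\le\frac{C}{L^2s}\,\mu(\mathcal Kf)+L^3 .$$
Also $\sum_tf(Y_{t+1})\le\mu(f)+1$. So, w.o.p., $\mu$ is $2L^3$-balanced for every function in the list of Proposition 1.

The assumption $T\ge L^CN_1(\epsilon)$ gives the remaining hypothesis of that proposition. We conclude that $\mu(\bar q)\gtrsim T/N_0(\epsilon)$. Since $T\ge L^CN_0(\epsilon)$, we have $\mu(\bar q)\ge4L$. By (F3), $S(A,A')\ge L$ w.o.p. Lemma 2 completes the proof. ∎

## D Analysis of Marginally Stable Systems

In this appendix, $X_0=0$.

### D.1 A Condition Number

Tucker's theorem [13] states that for every subspace $\mathcal N\subseteq\mathbb R^d$, there are nonnegative vectors $c\in\mathcal N$ and $h\in\mathcal N^\perp$ whose sum is strictly positive. Apply it to $\mathcal N=\ker(I-A)$, where $\|A\|\le1$. After rescaling, we obtain a set $\mathcal I\subseteq[d]$ and vectors $c,v$ with
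$$Ac=c\ge0,\qquad h:=(I-A^\top)v\ge0,\qquad c_i\ge1\ \ (i\in\mathcal I),\qquad h_i\ge1\ \ (i\notin\mathcal I). \tag{17}$$
Since $\|A\|\le1$, we also have $A^\top c=c$.

Let $P$ be the projection onto the coordinates outside $\mathcal I$, and put
$$O=\sum_{j<d}(A^j)^\top PA^j,\qquad\mathcal U=\ker O .$$
By the Cayley–Hamilton theorem, $A\mathcal U\subseteq\mathcal U\subseteq\ker P$. Let $\Pi$ be the orthogonal projection onto $\mathcal U^\perp$.

Define $\kappa(A)$ as the infimum of those $\kappa\ge1$ for which (17) has a solution with $\|c\|\le\kappa$, $\|v\|\le\kappa$ and $O\preceq\kappa^2O^2$. The last condition says that $\|\Pi x\|\le\kappa\|x\|_O$ for all $x$. The function $\kappa$ is finite on $\Theta(1)$. It is semialgebraic by the Tarski–Seidenberg theorem.

**Lemma 8.** *Let $\epsilon=T^{-\gamma}$, where $\gamma>0$ depends only on $d$. Assume (10). Suppose that $R\ge1/\epsilon$, $\kappa(A)<R$ and $T':=\lceil R^{20d}\rceil\le T$. Then $\sum_{t<T'}q(X_t)\ge2L$ w.o.p.*

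*Proof.* All sums are over $t<T'$, and all estimates hold w.o.p. Every fixed power of $L$ is smaller than every fixed positive power of $R$.

We have $\|F(x)\|^2+\|G(x)\|^2\le\|x\|^2$. Summing this along the trajectory and using (F1) and (F2) gives $\sum\|G(X_t)\|^2\lesssim T'$.

Now pair the recursion $X_{t+1}=AX_t+G(X_t)+\eta_t$ with $c$ and with $v$, and sum over time:
$$\sum\langle c,G(X_t)\rangle=\langle c,X_{T'}\rangle-\sum\langle c,\eta_t\rangle\lesssim R\sqrt{T'},$$
$$\sum\langle h,X_t\rangle=-\langle v,X_{T'}\rangle+\sum\langle v,G(X_t)+\eta_t\rangle\lesssim RT' .$$
The coordinates of $X_t$ are at least $-L$. So (17) yields
$$\sum\|(I-P)G(X_t)\|\lesssim R\sqrt{T'},\qquad\sum\|PX_t\|\lesssim RT'. \tag{18}$$
Let $a$ be row $i$ of $A$.

*Case $i\in\mathcal I$.* By (18), (F1) and Jensen's inequality, $\sum\mathsf{ReLU}(-\langle a,Y_t\rangle)\lesssim R\sqrt{T'}$. Hence $\langle a,Y_t\rangle\ge-\alpha/L^2$ for at least half of the times. Lemma 3 with $z=y$ gives $\sum\bar q(Y_t)\gtrsim\epsilon^2T'$.

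*Case $i\notin\mathcal I$.* For $j<d$, we have $\|A^jX_t-X_{t+j}\|\le\sum_{l<j}(\|G(X_{t+l})\|+L)$. Together with (18), this gives $\sum_{t<T'-d}\|\Pi X_t\|\lesssim R^2T'$. Put
$$f_s(y)=e^{-\|\Pi y\|^2/2s},\qquad\Phi_s=\sum f_s(Y_t),\qquad s_0=\lceil R^5\rceil .$$
Markov's inequality gives $\Phi_{s_0}\ge T'/2$.

The map $\bar F(x)=Ax+PG(x)$ applies ReLU only to the coordinates outside $\mathcal I$. It satisfies $\|\bar F(x)\|\le\|x\|$, and $\bar F(x+u)=\bar F(x)+Au$ for $u\in\mathcal U$. Consequently,
$$\|\Pi F(x)\|\le\|\Pi x\|+\|(I-P)G(x)\| .$$
For $s\ge1$, the function $f_s$ is a decreasing 1-Lipschitz function of $\|\Pi y\|$, and
$$\mathbb Ef_s(y+\eta)\ge\Big(\frac s{s+1}\Big)^{d/2}f_{s+1}(y).$$
By (18) and (F1),
$$\Phi_s\ge\Big(\frac s{s+1}\Big)^{d/2}\Phi_{s+1}-L^CR\sqrt{T'} .$$
Iterating gives $\Phi_1\ge s_0^{-d/2}T'/2-s_0L^CR\sqrt{T'}\ge T'R^{-3d}$.

The point $z=y-\Pi y$ lies in $\mathcal U$, so $\langle a,z\rangle=(Az)_i=0$. Lemma 3 gives $\sum\bar q(Y_t)\gtrsim\epsilon^2T'R^{-3d}$.

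In both cases $\sum\bar q(Y_t)\ge6L$, and (F3) completes the proof. ∎

### D.2 Removing the Condition Number

We use two facts about semialgebraic sets [14, Chapter 2].

- A semialgebraic function on a compact semialgebraic set $Z$ is continuous off a compact semialgebraic subset of smaller dimension.
- (Łojasiewicz inequality.) If $f,g$ are continuous semialgebraic functions on $Z$ and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^N\le C'|f|$ for some $N$ and $C'$.

**Lemma 9.** *Let $Z\subseteq\Theta(1)$ be compact and semialgebraic. There is $C_Z$ such that, for every $A\in Z$ and $r\ge2$, there are $B\in Z$ and $R\in[r,r^{C_Z}]$ with*
$$\kappa(B)<R,\qquad\|A-B\|\le(\dim Z)\,R^{-60d}.$$

*Proof.* We use induction on $\dim Z$. If $Z$ is finite, take $B=A$ and $R=r^{C_Z}$ with $C_Z$ large.

Otherwise, choose a nonempty compact semialgebraic set $Z'\subset Z$ of smaller dimension such that $\kappa$ is continuous on $Z\setminus Z'$. Put $g=\operatorname{dist}(\cdot,Z')$. Since $\kappa\ge1$, the function $g/\kappa$ is continuous on $Z$, and it has the same zeros as $g$. The Łojasiewicz inequality gives $\kappa\le C'g^{1-N}$ off $Z'$.

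If $g(A)\ge r^{-60dC_{Z'}}$, then $\kappa(A)$ is bounded by a fixed power of $r$. Take $B=A$ and $R=r^{C_Z}$, with $C_Z\ge C_{Z'}$ large.

If not, apply the induction hypothesis to a nearest point of $Z'$. The resulting $R$ is at most $r^{C_{Z'}}$, so the additional distance $g(A)$ is at most $R^{-60d}$. ∎

### D.3 Proof of Theorem 3

**Part 1.** The lower bound is Theorem 1 with $\tau=\infty$ and $N_0(\epsilon)=T$.

For the upper bound, let $Z=\Theta(1)$ and $\epsilon=T^{-1/(21dC_Z)}$. Take $A,A'\in Z$ with $\|A-A'\|_{\mathsf F}\ge\epsilon/2$, labelled as in (10). Apply Lemma 9 to $A$ with $r=1/\epsilon$. This gives $B$ and $R$ with
$$T'=\lceil R^{20d}\rceil\le T,\qquad\|A-B\|\le C(T')^{-3}.$$
Because of the spare factor of two, (10) still holds when $a$ is replaced by the corresponding row of $B$. So Lemma 8 applies to $B$.

Run the systems $A$ and $B$ with the same noise. Both maps are 1-Lipschitz, so by (F2), w.o.p.,
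$$\max_{t\le T'}\|X_t^A-X_t^B\|\le T'\,\|A-B\|\max_{t\le T'}\|X_t^B\|\lesssim(T')^{-3/2}.$$
The sums of $q$ for the two systems therefore differ by at most one. It follows that $S(A,A')\ge L$ w.o.p. under $A$. Lemma 2 gives $\mathcal L_0(1,T)\le\epsilon^2$, which is the claim with $\gamma_d=2/(21dC_Z)$.

**Part 2.** Label the matrices as in (10), and work under $A$. Apply Proposition 1 to the discounted occupation measure
$$\mu=\sum_{t=1}^{T-1}(1-L/T)^t\,\mathrm{Law}(Y_t),\qquad s_0=\big\lceil\min(\tau,T/L^3)\big\rceil .$$
For $0\le f\le1$, shifting the time index gives
$$\mu(\mathcal Kf)\le(1-L/T)^{-1}\mu(f)+2e^{-L}.$$
So (12) holds at every scale $s\le s_0$, with $b=Te^{-L}$.

For $t\le T/L^3$, we have $\mathbb E\|Y_t\|^2\le ds_0$. Jensen's inequality then gives $\Phi\gtrsim T$, and the hypotheses of Proposition 1 hold. By (F4),
$$2\,\mathsf{KL}(\mathbb P_A\|\mathbb P_{A'})\ge\mu(\bar q)\gtrsim\frac{\epsilon^2T}{\Psi_n(\epsilon)}=\frac T{N_0(\epsilon)}.\qquad∎$$
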